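# On finite sample confidence intervals in the presence of interference: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage randomized trials are used to study treatments whose effects may pass between members of a group. Tchetgen Tchetgen and VanderWeele (2012) derived a finite sample confidence interval for the average direct effect in such trials from a martingale representation. We give a short, self-contained proof that, for outcomes in $[0,1]$ and interference confined to groups, the half-width $\sqrt{2\ln(2/\gamma)/C}$ gives coverage at least $1-\gamma$. Here $C$ is the number of groups randomized to the strategy under study. This implies the published theorem under an explicit condition on the design, which always holds when at most half of the groups receive that strategy. Without a restriction the published theorem is false: we exhibit a nominal 95% interval with coverage 87.5%. Deleting one finite-group factor from its formula makes it valid for every design considered. We also prove the published intervals for indirect, total and overall effects, as printed under stated conditions, and in general after the same deletion.

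## 1 Introduction

In trials of vaccines and of social programs, one person's outcome may depend on the treatments given to others. Hudgens and Halloran (2008) showed how to estimate causal effects under such interference when it is confined to groups and randomization proceeds in two stages. Tchetgen Tchetgen and VanderWeele (2012), hereafter TV, supplied finite sample confidence intervals for a binary outcome. Their Theorem 1, on the direct effect, is our main subject, and their Theorems 2–5 are variants of it. Large sample intervals (Liu and Hudgens, 2014) and intervals based on test inversion (Rigdon and Hudgens, 2015) followed.

TV defer their proof to a technical report, which we have not seen. By their description, it represents the estimation error as a martingale and applies an exponential inequality, with a separate term for the first stage of randomization. We know of no other proof. For trials without interference, related intervals have been obtained from a mini-batch representation of complete randomization (Sandoval et al., 2026) and from Serfling's (1974) inequality (Freidling, 2026).

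Our proof needs no martingale and does not split the error into stages. The moment generating function of the estimator is a normalized elementary symmetric polynomial in the moment generating functions of the groups. Replacing each of these by their average can only increase it, and that average belongs to a single bounded random variable.

The two inequalities involved are classical, and we prove each in a few lines. One is Hoeffding's (1963) lemma. The other is Maclaurin's inequality (see Hardy et al., 1952), which is also the exponential case of Hoeffding's (1963, Theorem 4) comparison of sampling with and without replacement. Ai et al. (2026) follow the same pattern, with a more general product inequality, for U-statistics of a fixed population. Our contribution is to notice that this pattern handles both stages of the trial at once, and to work out the consequences for TV's intervals.

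One consequence is that TV's Theorem 1 cannot be proved verbatim, because it is false for some designs. We prove an interval that is valid under exactly TV's design assumption. It is contained in theirs whenever a design constant $\rho$, defined in (3), is at least one. If every group has an even number of possible allocations and $\rho<1$, we show that their formula fails at some confidence level in all large replications of the design.

Section 2 sets out the notation and design, and Section 3 defines the effects. Section 4 states the intervals and compares them with those of TV. Section 5 records what is left undecided. Proofs are in the appendix, where the main result uses only the first two.

## 2 Preliminaries

### 2.1 Counterfactuals

There are $N\ge2$ groups, and group $i$ has $n_i$ members. An allocation in group $i$ is a vector $\mathbf a\in\{0,1\}^{n_i}$. Under it, member $j$ would have outcome $Y_{ij}(\mathbf a)$, whatever the allocations in other groups. These counterfactuals are fixed numbers in $[0,1]$, which includes TV's binary case. Their dependence on $\mathbf a$ is unrestricted. We observe the allocation $\mathbf A_i$ and the outcomes $Y_{ij}(\mathbf A_i)$.

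### 2.2 Treatment assignment

Let $\mathscr A(n,k)$ be the set of allocations that treat exactly $k$ of $n$ individuals. For $s=0,1$, strategy $\alpha_s$ draws $\mathbf A_i$ uniformly from $\mathscr A(n_i,K_{s,i})$, a set of size
$$M_{s,i}=\binom{n_i}{K_{s,i}}.$$
The following is TV's Assumption 1, with the separate randomization of groups in the second stage written out.

**Assumption 1.** *A set $\mathcal S$ is drawn uniformly from the $C$-element subsets of $\{1,\dots,N\}$, where $1\le C<N$. Given $\mathcal S$, the allocations $\mathbf A_1,\dots,\mathbf A_N$ are independent. They follow $\alpha_0$ for $i\in\mathcal S$ and $\alpha_1$ for $i\notin\mathcal S$.*

We write $S_i=1(i\in\mathcal S)$, $q=C/N$ and $D=N-C$. By a design we mean a choice of $N$, $C$, the $n_i$ and the $K_{s,i}$.

## 3 Causal estimands

Let $E_s$ denote expectation when $\mathbf A_i$ follows $\alpha_s$, and set
$$\overline Y_i(a;\alpha_s)=\frac1{n_i}\sum_j E_s\{Y_{ij}(\mathbf A_i)\mid A_{ij}=a\},\qquad \overline Y_i(\alpha_s)=\frac1{n_i}\sum_j E_s\{Y_{ij}(\mathbf A_i)\}.$$
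Dropping the subscript $i$ denotes the average over all $N$ groups. The direct, indirect, total and overall effects of Hudgens and Halloran (2008) are
$$\overline{DE}=\overline Y(0;\alpha_0)-\overline Y(1;\alpha_0),\qquad \overline{IE}=\overline Y(0;\alpha_0)-\overline Y(0;\alpha_1),$$
$$\overline{TE}=\overline Y(0;\alpha_0)-\overline Y(1;\alpha_1),\qquad \overline{OE}=\overline Y(\alpha_0)-\overline Y(\alpha_1).$$
TV also consider the direct effect among the selected groups,
$$\overline{DE}_c=\frac1C\sum_{i\in\mathcal S}\{\overline Y_i(0;\alpha_0)-\overline Y_i(1;\alpha_0)\}.$$

Each effect is considered only when its conditioning events have positive probability. For the direct effect this means $0<K_{0,i}<n_i$, and hence $M_{0,i}\ge2$.

## 4 Inference in group randomized studies

### 4.1 Estimation

Let $\hat Y_i(a)$ be the mean observed outcome among members of group $i$ with treatment $a$, and let $\hat Y_i$ be the mean in the whole group. Under $\alpha_s$ each member is treated with probability $K_{s,i}/n_i$, so
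$$E_s\hat Y_i(1)=\frac1{K_{s,i}}\sum_j\frac{K_{s,i}}{n_i}E_s\{Y_{ij}(\mathbf A_i)\mid A_{ij}=1\}=\overline Y_i(1;\alpha_s).\tag{1}$$
In the same way $E_s\hat Y_i(0)=\overline Y_i(0;\alpha_s)$ and $E_s\hat Y_i=\overline Y_i(\alpha_s)$.

The estimators of Hudgens and Halloran replace each population average in Section 3 by the mean of the corresponding statistic over the groups assigned to that strategy. In particular,
$$\widehat{DE}=\frac1C\sum_{i\in\mathcal S}X_i,\qquad X_i=\hat Y_i(0)-\hat Y_i(1)\in[-1,1].\tag{2}$$

### 4.2 Finite sample inference for the direct effect

The following lemma is Hoeffding's bound for a sample in which each selected unit contributes a random value.

**Lemma 1.** *Let $P_1,\dots,P_N$ be distributions on a common interval of length $w>0$, and let $\mu$ be the average of their means. Let $\mathcal S$ be a uniform $C$-element subset of $\{1,\dots,N\}$, with $1\le C\le N$. Given $\mathcal S$, let $X_i\sim P_i$, $i\in\mathcal S$, be independent, with average $\overline X$. Then for all real $t$ and all $x>0$,*
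$$Ee^{t(\overline X-\mu)}\le e^{t^2w^2/(8C)},\qquad \Pr(|\overline X-\mu|\ge x)\le2e^{-2Cx^2/w^2}.$$

Applied to (2), it gives the main result.

**Theorem 1.** *Under Assumption 1, for outcomes in $[0,1]$ and any $\gamma\in(0,1)$,*
$$\Pr(|\widehat{DE}-\overline{DE}|<\varepsilon)\ge1-\gamma,\qquad\text{where}\quad \varepsilon=\sqrt{\frac{2\ln(2/\gamma)}{C}}.$$
*Also, $\Pr(|\widehat{DE}-\overline{DE}_c|<\varepsilon\mid\mathcal S)\ge1-\gamma$.*

To compare this with TV's Theorem 1, put $\ell_i=1-1/M_{0,i}\ge1/2$. Their open interval has the same center. Its half-width, given in their equation (15), is
$$\varepsilon^*=\sqrt{\frac{4(1/q-1)^2+N^{-1}\sum_i(2\ell_i/q)^2}{2N}\ln\frac2\gamma}.$$
Since $C=qN$, this simplifies to
$$\varepsilon^*=\sqrt\rho\;\varepsilon,\qquad \rho=\frac{(1-q)^2+N^{-1}\sum_i\ell_i^2}{q}.\tag{3}$$

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(a) TV's Theorem 1 holds as printed whenever $\rho\ge1$. This includes every design with $q\le1/2$ and every design with $q\le N^{-1}\sum_i\ell_i^2$.*

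*(b) It holds for every design if each $\ell_i$ is replaced by $1$, or alternatively if $\varepsilon^*$ is doubled.*

The condition in (a) is mild unless groups have few possible allocations. If five of ten individuals are treated in each group, it holds for all $q\le0.99$. Theorem 1 can also be considerably sharper than the published result. For $q=1/2$, $\ell_i\approx1$ and $\gamma=0.05$, we have $\varepsilon\approx3.84/\sqrt N$, whereas $\varepsilon^*\approx6.07/\sqrt N$.

### 4.3 The need for a correction

**Example 1.** Take $N=5$, $C=4$, $n_i=2$ and $K_{0,i}=1$. In every group let $Y_{i1}\equiv1$ and $Y_{i2}\equiv0$. Then $\overline{DE}=0$, and $\widehat{DE}$ is the average of four independent fair signs. Its absolute value is $1$ with probability $1/8$, and is otherwise at most $1/2$. Here $\rho=29/80$, so at $\gamma=0.05$,
$$\varepsilon^*=\sqrt{(29/160)\ln40}\approx0.82.$$
The nominal 95% interval therefore has coverage exactly $7/8$.

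The same example refutes TV's Theorem 2, whose interval for $\overline{DE}_c$ has half-width $\varepsilon(C^{-1}\sum_{i\in\mathcal S}\ell_i^2)^{1/2}\approx0.68$. Replacing $\ell_i$ by $1$ there gives the second assertion of our Theorem 1.

A possible source of the discrepancy is that $2\ell_i$ bounds the distance of $X_i$ from its mean. The constant in Hoeffding's inequality calls for the length of the range of $X_i$, which can be $2$.

The next result shows that the failure persists in large trials. The *$k$-fold replication* of a design has $k$ copies of each group and assigns $kC$ groups to $\alpha_0$. It has the same $q$ and $\rho$ as the original. Put $v_i=1$ if $M_{0,i}$ is even and $v_i=1-M_{0,i}^{-2}$ if it is odd, and let $v=N^{-1}\sum_iv_i$.

**Theorem 2.** *Fix a design with $0<K_{0,i}<n_i$ for all $i$, and let $0<c<v$. There are binary counterfactuals and a $\gamma\in(0,1)$ such that, under Assumption 1 in the $k$-fold replication, the interval*
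$$\widehat{DE}\pm\sqrt{2c\ln(2/\gamma)/(kC)}$$
*covers $\overline{DE}$ with probability less than $1-\gamma$ for all large $k$.*

Suppose all $M_{0,i}$ are even, as happens when half of each group is treated. Then $v=1$, so TV's formula is valid for all outcomes, levels and replications **if and only if** $\rho\ge1$. It also follows that the leading constant $2$ under the square root in Theorem 1 cannot be lowered.

### 4.4 Indirect, total and overall effects

Let $\theta$ be any of $\overline{IE}$, $\overline{TE}$ and $\overline{OE}$, and let $\hat\theta$ be its estimator from Section 4.1.

**Theorem 3.** *Under Assumption 1, for outcomes in $[0,1]$ and any $\gamma\in(0,1)$,*
$$\Pr\left(|\hat\theta-\theta|<\sqrt{\frac{B\ln(2/\gamma)}{2N}}\right)\ge1-\gamma,$$
*where $B$ is the smaller of*
$$B_1=\frac2{q(1-q)},\qquad B_2=1+\frac{1+1/\max(C,D)}{q(1-q)}.$$

The constant $B_1$ follows at once from Lemma 1. The constant $B_2$ extends Proposition 4.1 of Freidling (2026), which gives $B_2-1$ for a trial with no second stage.

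The intervals in TV's Theorems 3–5 have the same form, with $B$ replaced by
$$B^*=\frac1{\min(q,1-q)^2}+\Lambda,\qquad \Lambda=\frac1N\sum_i\max\left\{\frac{1-1/M_{0,i}}q,\ \frac{1-1/M_{1,i}}{1-q}\right\}^2.$$

**Corollary 2.** *Under the hypotheses of Theorem 3, TV's Theorems 3–5 hold as printed if $C\ne D$ and $\Lambda\ge1$, or if $C=D$ and $\Lambda\ge1+8/N$. They hold for every design if each factor $1-1/M_{s,i}$ is replaced by $1$.*

The first condition covers every design with $C\ne D$ and all $M_{s,i}\ge2$. The second covers every design with $C=D\ge6$ and all $M_{s,i}\ge3$, since then $\Lambda\ge16/9$.

Some restriction is again necessary. Take $N=2$, $C=1$, $n_i=2$ and $K_{0,i}=1$, with all outcomes $1$ in one group and $0$ in the other. Then $\theta=0$, $|\hat\theta|=1$ and $B^*=5$. At $\gamma=0.9$ the squared half-width is $(5/4)\ln(20/9)<1$, so the published interval never covers.

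## 5 Concluding remarks

The bound for the direct effect is the one that $C$ independent observations in $[-1,1]$ would give. No additional term is needed for the random selection of groups.

Some cases of the printed formulas remain undecided here. When $\rho<1$, TV's direct effect interval may still cover at particular values of $N$ and $\gamma$. We have not determined whether it is valid for all replications in the range $v\le\rho<1$, which arises only when some $M_{0,i}$ are odd. The conditions of Corollary 2 are sufficient, and we do not claim that they are necessary. Theorems 1 and 3 supply valid intervals in all of these cases.

## References

1. Ai J, Chen Y, Kuželka O, Wang Y. Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. 2026. arXiv:2611.10551.
2. Freidling T. Randomization inference with concentration inequalities. 2026. arXiv:2609.18586.
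3. Hardy GH, Littlewood JE, Pólya G. Inequalities. 2nd edition. Cambridge University Press; 1952.
4. Hoeffding W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association. 1963; 58:13–30.
5. Hudgens MG, Halloran ME. Toward causal inference with interference. Journal of the American Statistical Association. 2008; 103:832–842.
6. Liu L, Hudgens MG. Large sample randomization inference of causal effects in the presence of interference. Journal of the American Statistical Association. 2014; 109:288–301.
7. Petrov VV. Sums of Independent Random Variables. Springer; 1975.
8. Rigdon J, Hudgens MG. Exact confidence intervals in the presence of interference. Statistics and Probability Letters. 2015; 105:130–135.
9. Sandoval RJ, Balakrishnan S, Feller A, Jordan MI, Waudby-Smith I. On nonasymptotic confidence intervals for treatment effects in randomized experiments. 2026. arXiv:2601.11744.
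10. Serfling RJ. Probability inequalities for the sum in sampling without replacement. Annals of Statistics. 1974; 2:39–48.
11. Tchetgen Tchetgen EJ, VanderWeele TJ. On causal inference in the presence of interference. Statistical Methods in Medical Research. 2012; 21:55–75.

## APPENDIX

### Proof of Lemma 1

For real $\lambda$, let $m_i=\int e^{\lambda(y-\mu)}\,dP_i(y)$ and $\overline m=N^{-1}\sum_im_i$. We claim that
$$Ee^{\lambda C(\overline X-\mu)}=\binom NC^{-1}\sum_{|T|=C}\ \prod_{i\in T}m_i\ \le\ \overline m^{\,C}\ \le\ e^{C\lambda^2w^2/8}.\tag{4}$$
The equality follows by conditioning on $\mathcal S$.

*First inequality (Maclaurin).* If the $m_i$ are not all equal, choose $m_i<\overline m<m_j$ and replace this pair by $\overline m$ and $m_i+m_j-\overline m$. The pair stays positive, its sum is unchanged, and its product grows by $(\overline m-m_i)(m_j-\overline m)$. As a function of the pair, the sum in (4) has the form $a+b(m_i+m_j)+c\,m_im_j$ with $c\ge0$, so it does not decrease. After at most $N$ such steps every entry equals $\overline m$, and the expression equals $\overline m^{\,C}$.

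*Second inequality (Hoeffding).* Let $Z$ have distribution $N^{-1}\sum_iP_i$. Then $EZ=\mu$ and $\overline m=e^{\psi(\lambda)}$, where $\psi(\lambda)=\ln Ee^{\lambda(Z-\mu)}$. We have $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of $Z$ after its distribution is reweighted in proportion to $e^{\lambda Z}$. This variance is at most $w^2/4$, because $Z$ lies within $w/2$ of the midpoint of the interval. Hence $\psi(\lambda)\le\lambda^2w^2/8$.

Taking $\lambda=t/C$ in (4) gives the first assertion. Markov's inequality with $\lambda=\pm4x/w^2$ bounds each tail by $e^{-2Cx^2/w^2}$, which gives the second. ∎

### Proof of Theorem 1 and Corollary 1

Let $P_i$ be the distribution under $\alpha_0$ of $X_i$ in (2). By (1), the average of the means of the $P_i$ is $\overline{DE}$. Lemma 1 with $w=2$ gives
$$\Pr(|\widehat{DE}-\overline{DE}|\ge\varepsilon)\le2e^{-C\varepsilon^2/2}=\gamma.$$
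For $\overline{DE}_c$, condition on $\mathcal S$ and apply the lemma to the selected groups alone, with $N=C$.

By (3), TV's interval contains ours when $\rho\ge1$. If $q\le1/2$, the numerator of $\rho$ is at least $1/4+1/4\ge q$. It is also at least $q$ if $q\le N^{-1}\sum_i\ell_i^2$, or if each $\ell_i$ is replaced by $1$. Finally, $\ell_i\ge1/2$ gives $4\rho\ge1/q>1$, so $2\varepsilon^*\ge\varepsilon$ in every design. ∎

### Proof of Theorem 2

For each group choose $\sigma_i:\mathscr A(n_i,K_{0,i})\to\{-1,1\}$ taking the value $1$ exactly $\lceil M_{0,i}/2\rceil$ times. Set $Y_{ij}(\mathbf a)=1-a_j$ if $\sigma_i(\mathbf a)=1$, and $Y_{ij}(\mathbf a)=a_j$ if $\sigma_i(\mathbf a)=-1$. Set all other counterfactuals to zero. Under $\alpha_0$ we then have $X_i=\sigma_i(\mathbf A_i)$, with variance $v_i\ge8/9$.

In the $k$-fold replication, condition on $\mathcal S$ and put $s_k^2=\sum_{i\in\mathcal S}v_i$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem for independent summands (Petrov, 1975, Chapter V), the distribution function of the standardized sum of the $X_i$ differs from $\Phi$ by at most an absolute constant times
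$$s_k^{-3}\sum_{i\in\mathcal S}E_0|X_i-E_0X_i|^3\le2/s_k.$$
This is $O(k^{-1/2})$ uniformly in $\mathcal S$.

Coverage requires $\sum_{i\in\mathcal S}X_i$ to fall in a fixed interval of half-length $h_k=\sqrt{2ckC\ln(2/\gamma)}$. Among intervals of a given length, a normal distribution gives most mass to the one centered at its mean. The conditional probability of noncoverage is therefore at least $2\Phi(-h_k/s_k)-O(k^{-1/2})$.

Lemma 1, applied to the constants $v_i$, shows that $s_k^2/(kC)\to v$ in probability. By bounded convergence, the lower limit of the noncoverage probability is at least
$$2\Phi\left(-\sqrt{2(c/v)\ln(2/\gamma)}\right).$$
Since $\ln\Phi(-z)\sim-z^2/2$ as $z\to\infty$, this quantity is $\gamma^{c/v+o(1)}$ as $\gamma\to0$. Because $c<v$, it exceeds $\gamma$ for small enough $\gamma$. ∎

### Proof of Theorem 3

By Section 4.1, in each case we can write
$$\hat\theta=\frac1C\sum_{i\in\mathcal S}U_i-\frac1D\sum_{i\notin\mathcal S}V_i,\qquad\theta=\frac1N\sum_i(u_i-v_i').$$
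Given $\mathcal S$, the $N$ variables that appear are independent and lie in $[0,1]$. The distributions of $U_i$ and $V_i$ do not depend on $\mathcal S$, and their means are $u_i$ and $v_i'$. By Markov's inequality, as in Lemma 1, it suffices to prove
$$\ln Ee^{t(\hat\theta-\theta)}\le\frac{t^2B}{8N}\quad\text{for all real }t,\tag{5}$$
for each of $B=B_1$ and $B=B_2$.

*The constant $B_1$.* Separate the two centered averages by the Cauchy–Schwarz inequality, and apply Lemma 1 to $\mathcal S$ and to its complement. The left side of (5) is at most
$$\frac12\left\{\frac{(2t)^2}{8C}+\frac{(2t)^2}{8D}\right\}=\frac{t^2B_1}{8N}.$$

*The constant $B_2$.* We use Serfling's (1974) bound. For constants $x_i$ in an interval of length $w$, the sum $G=\sum_i(S_i-q)x_i$ satisfies
$$\ln Ee^{tG}\le\frac{t^2w^2}8\cdot\frac{CD}N\left(1+\frac1{\max(C,D)}\right).\tag{6}$$
For completeness we recall the argument. Draw the first member $I$ of $\mathcal S$ uniformly. Then $G=G'+\frac D{N-1}(x_I-\overline x)$, where $G'$ is the corresponding centered sum for $C-1$ draws from the other $N-1$ values. Induction on $C$ with $D$ fixed, using Hoeffding's lemma for $x_I$, bounds $\ln Ee^{tG}$ by $t^2w^2/8$ times
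$$\sum_{j=D}^{N-1}\frac{D^2}{j^2}\le\sum_{j=D}^{N-1}\frac{D(D+1)}{j(j+1)}=\frac{C(D+1)}N.$$
Passing to the complement of $\mathcal S$ interchanges $C$ and $D$ and changes the sign of $G$. The better of the two bounds is (6).

Now $e^{\lambda y}\le1-y+ye^\lambda$ for $y\in[0,1]$ and all real $\lambda$. Conditionally on $\mathcal S$, replacing the $U_i$ and $V_i$ by independent Bernoulli variables with the same means therefore cannot decrease the moment generating function. Each group contributes only one of its two variables, so we may take
$$U_i=1(W_i\le u_i),\qquad V_i=1(W_i\le v_i'),$$
where the $W_i$ are independent, uniform on $[0,1]$, and independent of $\mathcal S$. Then
$$\hat\theta-\theta=\sum_i(S_i-q)\left(\frac{U_i}C+\frac{V_i}D\right)+\frac1N\sum_i\{(U_i-V_i)-(u_i-v_i')\}.$$
Given the $W_i$, apply (6) to the first sum with $w=N/(CD)$. This contributes at most $t^2(B_2-1)/(8N)$ to the left side of (5), whatever the values of the $W_i$.

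The second sum depends only on the $W_i$ and has independent terms. The difference $U_i-V_i$ lies in $\{0,1\}$ if $u_i\ge v_i'$ and in $\{-1,0\}$ otherwise. By Hoeffding's lemma this sum contributes at most $t^2/(8N)$, which proves (5). ∎

### Proof of Corollary 2

Let $r=\min(q,1-q)$. If $C<D$, then $C(D+1)<D^2$, so
$$B_2-1=\frac1{r^2}\cdot\frac{C(D+1)}{D^2}<\frac1{r^2}.$$
The case $D<C$ is symmetric. Hence $B_2\le B^*$ when $C\ne D$ and $\Lambda\ge1$.

If $C=D$, then $B_2=5+8/N$ and $B^*=4+\Lambda$, which gives the second condition.

Finally, replacing each $1-1/M_{s,i}$ by $1$ turns $B^*$ into $2/r^2$, which is at least $B_1$. ∎
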